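# Sharp lower bounds on the number of training images in total variation parameter learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredies, Chenchene and Hosseini predict the total variation (TV) parameter of a noisy patch with $n$ pixels by a positive semidefinite quadratic form, and train it on more patches than it has degrees of freedom, that is, on order $n^2$ of them. We determine how far the training set can be reduced. For bounded images and large $n$, the minimax excess mean squared error per pixel with $N$ samples has exact order $\min\{1,\sqrt{n/N}\}$, with no bound on the matrix. If semidefiniteness is replaced by taking the positive part, the exact order is $\min\{1,n/\sqrt N\}$. The first lower bound persists under white Gaussian noise of known, fixed standard deviation at most $1/4$, for rules that return a semidefinite model and $N\le cn^2/\log n$.

## I. INTRODUCTION

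For a noisy image $\xi$ with $n=p\times p$ pixels, the ROF model [2] returns

$$u^\alpha(\xi)=\arg\min_{u\in\mathbb R^n}\ \tfrac12|u-\xi|_2^2+\alpha\,\mathrm{TV}(u).\tag{1}$$

The parameter $\alpha$ can be predicted from $\xi$ by a map learned from $N$ pairs of clean and noisy images [1], [3]. In [1] this map is

$$a(\xi)=\bar\xi^*A\bar\xi,\qquad \bar\xi=[\xi,1]^*,\quad A\succeq0,\tag{2}$$

and it is trained with a hybrid conditional gradient method. To prevent overfitting, the authors of [1] use small patches, so that $N$ exceeds the number of entries of $A$.

In this work, we show that the sample size needed for (2) is governed by the order of the matrix, not by its number of entries. We measure the error per pixel in excess of the best map in the model. For bounded images and large $n$, order $n/\varepsilon^2$ samples are necessary and sufficient for a small excess error $\varepsilon$. Without the constraint $A\succeq0$, the answer is $n^2/\varepsilon^2$. These lower bounds hold for every learning rule. The first also holds under Gaussian noise as in [1], for rules with values in (2) and $N\le cn^2/\log n$. Finally, for models that are affine in their coefficients, the upper bound holds up to logarithms with $n$ replaced by the parameter of a self-concordant barrier.

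Statistical guarantees for one constant parameter are given in [4]. The pseudo-dimension bounds of [5] cover many parameters, but grow at least linearly in their number, which is of order $n^2$ for (2). Semidefinite models of non-negative functions are studied in [6]. Bounds linear in the order of the matrix are known under norm constraints [7], [8], and [9] shows that semidefiniteness can replace regularization in trace regression under conditions on the design. Here the matrix is unbounded, the distribution is subject only to a moment bound, and the loss is the nonconvex bilevel loss.

Our upper bound uses Gaussian averaging in the spirit of [8], [10]. The barrier parameter appears in regret bounds for bounded linear losses in [11]. The lower bounds use Assouad's method [12], and one of them uses the idea, known from [13], that a point with two nearest points causes slow rates.

Section II contains the upper bounds, for general convex regularizers. Section III contains the lower bounds for TV denoising.

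## II. THE SEMIDEFINITE MODEL AND ITS GENERALIZATION ANALYSIS

Let $H$ be a separable real Hilbert space and let $J:H\to[0,\infty)$ be convex and continuous with $J(0)=0$. For $\alpha\ge0$, let $u^\alpha=u^\alpha(\xi)$ minimize $\frac12\|u-\xi\|^2+\alpha J(u)$. The letters $C,c$ denote positive universal constants that may change from line to line.

### A. Models and tools

For a distribution $\mu$ of pairs $(u^\dagger,\xi)$ and a measurable map $a:H\to[0,\infty)$, the *risk* is

$$R_\mu(a):=\mathbb E\,\|u^{a(\xi)}(\xi)-u^\dagger\|^2 .$$

We write $R_N(a)$ for the corresponding average over $N$ independent samples from $\mu$. In this section we assume that

$$\mathbb E\max\{\|u^\dagger\|,\|\xi\|\}^6\le B^6\tag{3}$$

for some $B>0$. Given a measurable feature map $\phi:H\to\mathbb R^d$, we compare the models

$$\mathcal F_+:=\{\phi^*A\phi : A\succeq0\},\qquad \mathcal F_\pm:=\{\max(0,\phi^*A\phi):A=A^*\}.$$

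The *Gaussian width* of $T\subset\mathbb R^N$ is $W(T):=\mathbb E\sup_{t\in T}\sum_i g_it_i$, with independent standard normal $g_i$. The set $T$ *$\varepsilon$-shatters* a set of coordinates if there are levels $s_i$ such that, for all signs $\omega_i$, some $t\in T$ satisfies $\omega_i(t_i-s_i)\ge\varepsilon$ on these coordinates. The *pseudo-dimension* of $T$ is the largest size of a set that is $\varepsilon$-shattered for some $\varepsilon>0$. We use three standard facts.

- **(F1)** If the $P_i$ are polynomials of degree at most two in $k$ variables and the $\varphi_i$ are non-decreasing, then $\{(\varphi_i(P_i(x)))_i:x\in\mathbb R^k\}$ has pseudo-dimension at most $Ck$ [14, Theorem 8.3].
- **(F2)** Let $t(\theta)\in[0,1]^N$ range over a set of pseudo-dimension at most $k\ge1$. A centered Gaussian process with $\mathbb E(X_\theta-X_{\theta'})^2\le\sum_i|t_i(\theta)-t_i(\theta')|^{2/3}$ satisfies $\mathbb E\sup X\le C\sqrt{kN}$. Indeed, the set has an $\varepsilon$-net of size at most $e(k+1)(2e/\varepsilon)^k$ in the metric $\frac1N\sum_i|t_i-t_i'|$ [15]. By Jensen's inequality, this is a $\sqrt N\varepsilon^{1/3}$-net for the process, and Dudley's entropy integral [16] gives the bound.
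- **(F3)** Of two centered Gaussian processes, the one with larger mean square increments has the larger expected supremum (Sudakov–Fernique [16]).

### B. Generalization analysis

We start with the dependence of $u^\alpha$ on the parameter.

**Lemma 1.** *Let $m(\alpha):=\|\xi-u^\alpha\|^2$. The path $\alpha\mapsto u^\alpha$ is continuous on $[0,\infty)$, and*

1. *$\|u^\alpha\|\le\|\xi\|$ and $m(\alpha)\le\|\xi\|^2$;*
2. *$\|u^\alpha-u^\beta\|^2\le m(\beta)-m(\alpha)\le2\|\xi\|\,\|u^\alpha-u^\beta\|$ for $0\le\alpha\le\beta$;*
3. *$\|u^\alpha-u^\beta\|\le\|\xi\|\log(\beta/\alpha)$ for $0<\alpha\le\beta$.*

*Proof.* The proximal map is firmly nonexpansive and fixes $0$. This gives 1), and hence the second inequality in 2). Set $w^\alpha:=\xi-u^\alpha\in\alpha\,\partial J(u^\alpha)$. For $0<\alpha<\beta$, monotonicity of $\partial J$ yields

$$0\le\langle w^\beta-w^\alpha,\beta w^\alpha-\alpha w^\beta\rangle=\tfrac{\beta-\alpha}2\big(m(\beta)-m(\alpha)\big)-\tfrac{\beta+\alpha}2\|u^\alpha-u^\beta\|^2 .$$

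This proves the first inequality in 2), which is an equality for $\alpha=0$. It also gives $\|u^\alpha-u^\beta\|\le2\|\xi\|\frac{\beta-\alpha}{\beta+\alpha}$, which implies 3). Continuity at $0$ follows from $m(\alpha)\le2\alpha J(\xi)$. ∎

We call a continuous function $\ell:[0,\infty)\to[0,1]$ *regular* if there is a continuous non-decreasing $m:[0,\infty)\to[0,1]$ with

$$|\ell(\alpha)-\ell(\beta)|\le\min\big\{|\log(\beta/\alpha)|,\ |m(\beta)-m(\alpha)|^{1/2}\big\}\qquad(\alpha,\beta>0).\tag{4}$$

By Lemma 1, $\alpha\mapsto\|u^\alpha-u^\dagger\|^2/(4K^2)$ is regular whenever $\|\xi\|,\|u^\dagger\|\le K$.

**Lemma 2.** *Let $\ell_1,\dots,\ell_N$ be regular and $z_1,\dots,z_N\in\mathbb R^d$. Then $T:=\{(\ell_i(z_i^*Az_i))_i:A\succeq0\}$ satisfies $W(T)\le C\sqrt{dN}$.*

*Proof.* We may discard the indices with $z_i=0$ and, by continuity, assume $A\succ0$. For $x=(x',x'')\in\mathbb R^{2d}$ set

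$$Q_i(x):=\tfrac12\big((z_i^*x')^2+(z_i^*x'')^2\big),\qquad \rho_i(A,x):=\frac{Q_i(x)}{Q_i(x)+z_i^*Az_i}.$$

For $S\succeq0$, let $X_S\in\mathbb R^{2d}$ consist of two independent $\mathcal N(0,S)$ vectors. Then $Q_i(X_S)$ is exponentially distributed with mean $z_i^*Sz_i$.

Take $S=\frac12(x'x'^*+x''x''^*)$ and independent $X_S,X_A$. Then $\rho_i(A,x)=\mathbb P\big(Q_i(X_S)>Q_i(X_A)\big)$. So $\rho(A,x)$ lies in the convex hull of the vectors $(\mathbf 1\{Q_i(y)>Q_i(y')\})_i$ with $(y,y')\in\mathbb R^{4d}$. By (F1) and (F2),

$$W\big(\{\rho(A,x):A\succ0,\ x\in\mathbb R^{2d}\}\big)\le C\sqrt{dN}.\tag{5}$$

Let $E$ be exponential with mean one. Fix a Lipschitz function $\psi\ge0$, supported in $[\frac13,\frac23]$, with $\mathbb E\,\psi(E/(1+E))=1$. Define

$$\Phi_i(t,\rho):=\psi(\rho)\,\ell_i\big(t(1-\rho)/\rho\big),$$

extended by zero outside the support of $\psi$. We have $\Phi_i(Q_i(x),\rho_i(A,x))=\psi(\rho_i(A,x))\,\ell_i(z_i^*Az_i)$, and therefore

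$$\ell_i(z_i^*Az_i)=\mathbb E\,\Phi_i\big(Q_i(X_A),\rho_i(A,X_A)\big).$$

Hence $W(T)\le W(T')$, where $T'$ consists of the vectors $(\Phi_i(Q_i(x),\rho_i(A,x)))_i$ with $A\succ0$ and all $Q_i(x)>0$.

We now estimate the increments of $\Phi_i$. By (4), it is $C$-Lipschitz in $\rho$, uniformly in $t$. Let $m_i$ be associated with $\ell_i$, and set $\bar m_i(t):=\frac12\int_{-1}^1m_i(e^st)\,ds$. For $t,t'>0$, the function $\Delta(s):=|\ell_i(e^st)-\ell_i(e^st')|$ is $2$-Lipschitz and at most $1$. If $|s_0|\le\log2$, then $\Delta\ge\Delta(s_0)/2$ on the interval $|s-s_0|\le\Delta(s_0)/4$, which lies in $[-1,1]$. Since $m_i$ is monotone, (4) gives

$$|\bar m_i(t)-\bar m_i(t')|\ge\tfrac12\int_{-1}^1\Delta(s)^2\,ds\ge\tfrac1{16}\Delta(s_0)^3 .$$

On the support of $\psi$ we have $(1-\rho)/\rho\in[\frac12,2]$. Consequently,

$$|\Phi_i(t,\rho)-\Phi_i(t',\rho')|\le C|\rho-\rho'|+C|\bar m_i(t)-\bar m_i(t')|^{1/3}.$$

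Let $G_i$ be independent fractional Brownian motions with $\mathbb E(G_i(s)-G_i(s'))^2=|s-s'|^{2/3}$. By (F3),

$$W(T')\le C\,\mathbb E\sup_{A,x}\sum_ig_i\rho_i(A,x)+C\,\mathbb E\sup_x\sum_iG_i\big(\bar m_i(Q_i(x))\big).$$

The first term is bounded by (5). The second is at most $C\sqrt{dN}$ by (F1) and (F2), because $\bar m_i$ is non-decreasing. ∎

**Theorem 1.** *Under (3), for all $d,N\ge1$,*

$$\mathbb E\sup_{a\in\mathcal F_+}|R_N(a)-R_\mu(a)|\le CB^2\sqrt{\frac dN},\qquad \mathbb E\sup_{a\in\mathcal F_\pm}|R_N(a)-R_\mu(a)|\le CB^2\frac d{\sqrt N}.$$

*Proof.* By symmetrization [16], each left-hand side is at most

$$\frac CN\,\mathbb E\sup_a\Big|\sum_ig_i\|u^{a(\xi_i)}(\xi_i)-u_i^\dagger\|^2\Big|.$$

Put the index $i$ into $I_k$ if $k\ge0$ is the smallest integer with $\max\{\|u_i^\dagger\|,\|\xi_i\|\}\le2^kB$. By (3), $\mathbb E|I_k|\le C\,2^{-6k}N$. On $I_k$, the losses divided by $4^{k+1}B^2$ are regular. Moreover, inserting the absolute value increases the width of a subset $T$ of $[0,1]^{I_k}$ to at most $2W(T)+\sqrt{|I_k|}$.

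For $\mathcal F_+$, Lemma 2 therefore bounds the contribution of $I_k$, given the sample, by $C4^kB^2\sqrt{d|I_k|}$. The expectations of these bounds sum to at most $CB^2\sqrt{dN}$.

For $\mathcal F_\pm$, the vectors $(m_i(a(\xi_i)))_i$ form a set of pseudo-dimension at most $Cd^2$ by (F1). So (4) and (F2) give the same estimate with $d^2$ in place of $d$. ∎

**Remark 1.** A minimizer of $R_N$ has expected excess risk at most twice these bounds, plus the tolerance of the minimization. We do not claim that it can be computed efficiently. The bounds are uniform, however, so they also control the difference between test and training error for every iterate of the algorithm in [1]. The training error is in turn majorized by the primal-dual gap, as shown there.

The number $d$ is the parameter of the barrier $-\log\det A$. The next result shows that the barrier parameter plays the same role for other convex models.

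**Theorem 2.** *Let $\Theta$ be an open convex subset of a Euclidean space with a $\nu$-self-concordant barrier $F$, $\nu\ge1$. Let $a_\theta(\xi)$ be measurable in $\xi$, and affine and non-negative in $\theta\in\Theta$. Under (3),*

$$\mathbb E\sup_{\theta\in\Theta}|R_N(a_\theta)-R_\mu(a_\theta)|\le CB^2\sqrt{\nu/N}\,\log^2(2N).$$

*Proof.* We use two properties of barriers [17, Chapter 2]. First, $\theta\pm h\in\Theta$ whenever $F''(\theta)[h,h]<1$. Second, $F(\frac12(\theta+\theta'))\le F(\theta)+\nu\log2$ for $\theta,\theta'\in\Theta$.

Let $y_1,\dots,y_k$ be non-negative affine functions on $\Theta$, and suppose that $\{(\min\{y_l(\theta),2\})_l:\theta\in\Theta\}$ $\varepsilon$-shatters all $k$ coordinates, with levels $s_l$. We claim that $k\le23\nu/\varepsilon^2$.

Taking convex combinations, one coordinate at a time, we find points $\theta_\omega$ with $y_l(\theta_\omega)=s_l+\varepsilon\omega_l\le2$ for all $\omega\in\{\pm1\}^k$. Let $D$ be their convex hull and let $\theta_0$ minimize $F$ on $D$. For uniformly distributed $\omega$, set

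$$Z_l:=\tfrac12\big(\theta_0+\mathbb E[\theta_\omega\mid\omega_1,\dots,\omega_l]\big)\in D.$$

The increment $h=Z_l-Z_{l-1}$ of this martingale changes $y_l$ by $\pm\varepsilon/2$, and $y_l\le2$ on $D$. The first property thus gives $F''[h,h]\ge\varepsilon^2/16$ on $D$. Hence $\mathbb EF(Z_k)\ge F(\theta_0)+k\varepsilon^2/32$, and the second property proves the claim.

Now let $\ell_1,\dots,\ell_N$ be regular and $\frac14N^{-1/2}\le\varepsilon\le\frac14$. For each $i$, cut $[0,\infty)$ at no more than $\varepsilon^{-2}$ points $t>0$ into intervals on which $m_i$ varies by at most $\varepsilon^2$. Consider the vectors with coordinates $\min\{a_\theta(\xi_i)/t,2\}$, indexed by the pairs $(i,t)$.

By [14, Theorem 12.8], a subset of $[0,2]^L$ that $\frac\varepsilon4$-shatters at most $k\ge1$ coordinates has an $\varepsilon$-net in the maximum norm of logarithmic size at most $Ck\log^2(CL/\varepsilon)$. By the claim, this size is here at most $C\nu\varepsilon^{-2}\log^2(2N)$.

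If $\theta$ and $\theta'$ have a common net point, their losses differ by at most $6\varepsilon$. Indeed, either $a_\theta(\xi_i)$ and $a_{\theta'}(\xi_i)$ lie in one interval, or a cut point $t$ lies between them and both belong to $[(1-2\varepsilon)t,(1+2\varepsilon)t]$. In both cases (4) applies. Dudley's integral, truncated at $\frac14N^{-1/2}$, now bounds the width of the loss vectors by $C\sqrt{\nu N}\log^2(2N)$. We conclude as in Theorem 1. ∎

## III. LOWER BOUNDS FOR TV PARAMETER LEARNING

### A. Learning problem

From now on $H=\mathbb R^n$, with $\langle u,v\rangle:=\frac1n\sum_iu_iv_i$, and $J:=\mathrm{TV}/n$. Here $\mathrm{TV}(u)=\sum_i|(\nabla u)_i|_2$, with forward differences that vanish across the boundary. Then $u^\alpha$ is given by (1), and the risk is the mean squared error per pixel.

We take $\phi(\xi)=\bar\xi$, so that $d=n+1$ and $\mathcal F_+$ is the model (2). Gray values of clean images lie in $[-\frac12,\frac12]$. Shifting them to $[0,1]$ changes neither the errors nor the models. A *learning rule* $\hat a$ assigns a parameter map to $N$ samples, measurably and possibly at random.

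The residual $w=\xi-u^\alpha$ satisfies $\langle w,u^\alpha\rangle=\alpha J(u^\alpha)$ and $\langle w,v\rangle\le\alpha J(v)$ for all $v$. It follows that $u^\alpha$ has the same mean as $\xi$, and that

$$\|\xi-u^\alpha\|_\infty\le4\alpha,\qquad \alpha J(u^\alpha)\le\tfrac14\|\xi\|^2 .\tag{6}$$

Truncation shows that $\|u^\alpha\|_\infty\le\|\xi\|_\infty$.

Suppose that $\xi=h+\zeta_1+\zeta_2$, where $\langle\zeta_1,v\rangle\le\alpha J(v)$ for all $v$. For $v=u^\alpha-h$ we get

$$\|v\|^2=\langle\zeta_1+\zeta_2-w,v\rangle\le\alpha J(v)+\|\zeta_2\|\|v\|-\alpha J(u^\alpha)+\alpha J(h).$$

Since $J(v)\le J(u^\alpha)+J(h)$, this yields

$$\|u^\alpha-h\|^2\le\|\zeta_2\|^2+4\alpha J(h).\tag{7}$$

A *domino* is a pair of pixels $(k,2l-1),(k,2l)$. A *texture* is an image $f$ with $\|f\|_\infty\le1$ that sums to zero on each domino and vanishes outside the dominoes. Every texture satisfies $|\langle f,v\rangle|\le J(v)$ for all $v$.

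Both lower bounds use mixtures. Given distributions $\mu_j^0,\mu_j^+,\mu_j^-$ for $1\le j\le M$, numbers $q\in(0,1]$ and $\tau\in(0,\frac12]$, and signs $\omega\in\{\pm1\}^M$, let

$$\mu_\omega:=\frac1M\sum_{j=1}^M\Big[(1-q)\mu_j^0+q\,\frac{1+\tau\omega_j}2\,\mu_j^++q\,\frac{1-\tau\omega_j}2\,\mu_j^-\Big].\tag{8}$$

**Lemma 3.** *Let $\omega$ be uniformly distributed. Let $D\in[-1,1]$ be a possibly randomized function of $N$ independent samples from $\mu_\omega$. Then $|\mathbb E\,\omega_jD|\le2\tau\sqrt{N/M}$ for each $j$.*

*Proof.* The left-hand side is at most the largest total variation distance between two laws of the sample whose sign vectors differ only at $j$. For a single sample, the Kullback–Leibler divergence is at most that of the mixture weights, namely $\frac{q\tau}M\log\frac{1+\tau}{1-\tau}\le3\tau^2/M$. Pinsker's inequality gives the result. ∎

### B. Arbitrary degradations

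**Theorem 3.** *There are $c>0$ and $p_0$ such that the following holds for all $p\ge p_0$, all $N\ge1$ and every learning rule $\hat a$, whose values may be arbitrary parameter maps. There are distributions $\mu,\mu'$ of pairs of images in $[-\frac12,\frac12]^n$ with*

$$\mathbb E R_\mu(\hat a)-\inf_{\mathcal F_+}R_\mu\ge c\min\Big\{1,\sqrt{\frac nN}\Big\},\qquad \mathbb E R_{\mu'}(\hat a)-\inf_{\mathcal F_\pm}R_{\mu'}\ge c\min\Big\{1,\frac n{\sqrt N}\Big\}.$$

*By Theorem 1, both bounds are sharp up to constants.*

*Proof.* Let $s=1/12$ and $l=\lfloor p/4\rfloor$. Let $h$ equal $s$ on the first $2l$ columns, $-s$ on the next $2l$ columns, and $0$ elsewhere. Its support consists of $K=2lp$ dominoes, and $J(h)\le1/p$. For $I\subset\{1,\dots,K\}$, let the texture $f_I$ equal $(-s,s)$ on the dominoes in $I$, $(s,-s)$ on the other dominoes of the support, and $0$ elsewhere. Then $h\perp f_I$ and $r:=\|h\|=\|f_I\|\ge s/2$.

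Fix $I$, and write $f=f_I$ and $\xi_I=h+f$. The path $u^\alpha(\xi_I)$ starts at $h+f$. It equals $0$ for large $\alpha$, since $\xi_I$ has mean zero. By (7), $\|u^1-h\|\le2p^{-1/2}$. We use this bend to find a point with two nearest points on the path.

Let $\Gamma_-$ and $\Gamma_+$ be the compact parts of the path with $\alpha\le1$ and $\alpha\ge1$. The polygonal line from $h+f$ through $f$ to $0$ starts in $\Gamma_-$ and ends in $\Gamma_+$. It therefore contains a point $z$ at the same distance $\varrho$ from both. Let $u^{\alpha_\pm}\in\Gamma_\pm$ attain this distance, with $\alpha_-\le1\le\alpha_+$, and set $v:=u^{\alpha_+}-u^{\alpha_-}$.

Every point of the polygonal line is closer to one of its endpoints than to $h$ by at least $(\sqrt2-1)r$. For large $p$, this gives $\|z-u^1\|\ge\varrho+r/3$, and hence $\|u^{\alpha_-}-u^1\|\ge r/3$. By part 2) of Lemma 1,

$$r^2/9\le m(1)-m(\alpha_-)\le m(\alpha_+)-m(\alpha_-)\le2\sqrt2\,r\|v\|.$$

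So $\|v\|^2\ge c_1$ for a universal $c_1\in(0,1]$. Moreover, $\|z\|_\infty\le2s$ and $\|v\|_\infty\le4s$, so $z\pm v\in[-\frac12,\frac12]^n$.

For $\mathcal F_+$, let $I_1,\dots,I_M$ be all singletons. For $\mathcal F_\pm$, let them be all sets with two elements. Then $M\ge cn$ and $M\ge cn^2$, respectively.

In both cases the model interpolates arbitrary values $\alpha_I\ge0$ at the points $\xi_I$. Indeed, the first pixel of the $k$-th domino gives an affine function $\chi_k$ with $\chi_k(\xi_I)=\mathbf 1\{k\in I\}$. We can take $\sum_k\alpha_{\{k\}}\chi_k^2$ in the first case, and the positive part of $\sum_{k<k'}\alpha_{\{k,k'\}}\chi_k\chi_{k'}$ in the second.

Let $z_j,v_j,\varrho_j$ be the objects constructed for $I_j$. In (8), take $q=1$ and let $\mu_j^\pm$ be the point mass at $(z_j\pm v_j,\xi_{I_j})$. Given $\xi=\xi_{I_j}$, a reconstruction $u$ has mean squared error

$$\|u-z_j\|^2+\|v_j\|^2-2\tau\omega_j\langle u-z_j,v_j\rangle .$$

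The two nearest points satisfy $2\langle u^{\alpha_\pm}-z_j,v_j\rangle=\pm\|v_j\|^2$. So a single map in the model achieves $\varrho_j^2+\|v_j\|^2-\tau\|v_j\|^2$ for all $j$.

The reconstruction $\hat u_j$ given by $\hat a$ lies on the path. Its error is therefore at least $\varrho_j^2+\|v_j\|^2-\tau\omega_jD_j$, where $D_j:=2\langle\hat u_j-z_j,v_j\rangle$ and $|D_j|\le32s^2\le1$. By Lemma 3, the excess risk averaged over $\omega$ is at least

$$\tau\big(c_1-2\tau\sqrt{N/M}\big).$$

The choice $\tau=\frac{c_1}4\min\{1,\sqrt{M/N}\}$ completes the proof. ∎

**Remark 2.** Let $\phi$ consist of all monomials of degree at most $k$, with $k$ fixed. The same proof, with sets $I$ of size $k$ and $2k$ and products of the $\chi$'s, gives the sharp rate $\min\{1,\sqrt{n^k/N}\}$ for sums of squares of degree $2k$. For positive parts of polynomials of that degree, it gives $\min\{1,\sqrt{n^{2k}/N}\}$. The constants depend on $k$.

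### C. Gaussian noise

In the experiments of [1], $\xi=u^\dagger+\eta$, where $\eta$ is independent of $u^\dagger$ and has independent $\mathcal N(0,\sigma^2)$ entries. The distributions above are not of this form, so a different source of difficulty is needed. We find it in the convexity of the maps in $\mathcal F_+$. Such a map cannot be large on a cartoon image and small on both of its two opposite textured versions.

Until Theorem 4, let $\sigma=\frac14$, $\gamma:=10^{-3}$ and $t:=1/\gamma$. Let $b$ be a large even integer, and let $p$ be large in terms of $b$. Cut the grid into $b\times b$ blocks, ignoring incomplete ones. Let $M$ be the largest power of two not exceeding the number of blocks strictly above the diagonal. Select $M$ of these blocks and a Hadamard matrix $(S_{jk})$ of order $M$.

At the pixel $(i,i')$ of the $k$-th selected block, set

$$h_j:=\tfrac1{10}S_{jk},\qquad f_j:=\tfrac25(-1)^{i+i'}S_{jk}.$$

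Extend $h_j$ symmetrically and $f_j$ antisymmetrically under transposition of the grid, and set both to zero elsewhere. These $2M$ images are mutually orthogonal, each $f_j$ is a texture, and $J(h_j)\le1/b$. For large $p$, their common support covers a fraction $2Mb^2/n\in[0.47,1]$ of the grid. Thus $\kappa:=\|f_j\|^2$ satisfies

$$\sigma^2+10\gamma\le\kappa\le0.16 .$$

For $s\in\{0,+,-\}$, define

$$x_j^s:=h_j+sf_j\in[-\tfrac12,\tfrac12]^n,\qquad L_j^s(\alpha):=\mathbb E\|u^\alpha(x_j^s+\eta)-x_j^s\|^2 .$$

Part 1) of Lemma 1 gives $L_j^s\le2$. Transposition preserves TV and the law of $\eta$, and it exchanges $x_j^+$ and $x_j^-$. Hence $L_j^+=L_j^-$.

**Lemma 4.** *The following hold for all $j$.*

1. *$L_j^0(\alpha)\ge c_0:=\mathbb E\max\{|\eta_1|-4t,0\}^2>0$ for $\alpha\le t$.*
2. *$L_j^\pm(\alpha)\ge\kappa-\gamma$ for $\alpha\ge t$.*
3. *As $b\to\infty$, uniformly in $p$ and $j$, we have $L_j^\pm(\alpha)\le\sigma^2+o(1)$ for $\alpha\le b^{-1/2}$. For $\frac14\sqrt b\le\alpha\le9\sqrt b$, we have $L_j^0(\alpha)=o(1)$ and $L_j^\pm(\alpha)\le\kappa+o(1)$.*

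*Proof.* Part 1) and the first claim of 3) follow from the first inequality in (6). For 2), use $f_j\perp h_j$ and the second inequality in (6):

$$\|u^\alpha-h_j\mp f_j\|^2\ge\kappa-2|\langle f_j,u^\alpha\rangle|\ge\kappa-2J(u^\alpha)\ge\kappa-\frac{\|\xi\|^2}{2\alpha}.$$

Since $\mathbb E\|\xi\|^2\le1$, the claim follows.

For the rest of 3), let $k:=\lfloor\frac12\sqrt{\alpha-1}\rfloor$, which lies in $[1,p]$ for large $b$. Split each row into segments with lengths in $[k,2k)$, and let $\Pi$ average over each segment. Let $\eta'$ be $\eta$ with its entries clipped to $[-k,k]$.

On each segment, $\eta'-\Pi\eta'$ has sum zero and partial sums of absolute value at most $4k^2$. By summation by parts, $\zeta_1:=sf_j+\eta'-\Pi\eta'$ satisfies

$$\langle\zeta_1,v\rangle\le(1+4k^2)J(v)\le\alpha J(v)\quad\text{for all }v.$$

The remainder $\zeta_2:=\eta-\eta'+\Pi\eta'$ has $\mathbb E\|\zeta_2\|^2\le C/k$. By (7),

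$$\mathbb E\|u^\alpha(x_j^s+\eta)-h_j\|^2\le C/k+4\alpha/b\le Cb^{-1/4}.$$

The triangle inequality finishes the proof. ∎

**Lemma 5.** *For all $j$ and $s$,*

$$\mathbb E\sup_{\alpha\ge0}\big|\,\|u^\alpha(x_j^s+\eta)-x_j^s\|^2-L_j^s(\alpha)\big|\le\delta:=C\sqrt{\frac{\log n}n}.$$

*Proof.* Let $X_\alpha:=\|u^\alpha(x_j^s+\eta)-x_j^s\|$. This is a $\sigma n^{-1/2}$-Lipschitz function of the standard Gaussian vector $\eta/\sigma$. By Gaussian concentration [16], $X_\alpha-\mathbb EX_\alpha$ is sub-Gaussian with variance proxy $C/n$.

The grid $\Lambda:=\{e^{k/n}:k\in\mathbb Z\}\cap[n^{-1},n^2]$ has at most $Cn\log n$ points. For each $\alpha$ there is a deterministic $\beta\in\Lambda$ with

$$\|u^\alpha-u^\beta\|\le C(1+\|\xi\|^2)/n .$$

For $\alpha\in[n^{-1},n^2]$, this is part 3) of Lemma 1. For smaller $\alpha$, it follows from (6). For larger $\alpha$, note that $u^\alpha$ has the mean of $\xi$ and oscillation at most $2\,\mathrm{TV}(u^\alpha)\le n\|\xi\|^2/(2\alpha)$, and that the same holds for $\beta=\max\Lambda$.

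A union bound over $\Lambda$ now shows that $Y:=\sup_\alpha|X_\alpha-\mathbb EX_\alpha|$ satisfies $\mathbb EY^2\le C\log n/n$. Since $\mathbb EX_\alpha\le2$, we have $|X_\alpha^2-\mathbb EX_\alpha^2|\le Y^2+4Y+\mathbb EY^2$, which gives the result. ∎

**Theorem 4.** *There are $c>0$ and $p_0$ with the following property. Let $p\ge p_0$, $0<\sigma\le\frac14$ and $1\le N\le cn^2/\log n$. For every learning rule $\hat a$ with values in $\mathcal F_+$, there is a distribution of $u^\dagger$ on $[-\frac12,\frac12]^n$ such that the law $\mu$ of $(u^\dagger,u^\dagger+\eta)$ satisfies*

$$\mathbb E R_\mu(\hat a)-\inf_{\mathcal F_+}R_\mu\ge c\,\sigma^2\min\Big\{1,\sqrt{\frac nN}\Big\}.$$

*For fixed $\sigma$, this is sharp up to a constant by Theorem 1.*

*Proof.* For $\lambda>0$ we have $u^{\lambda\alpha}(\lambda\xi)=\lambda u^\alpha(\xi)$, and $a\mapsto\lambda a(\cdot/\lambda)$ maps $\mathcal F_+$ onto itself. Scaling by $\lambda=4\sigma$ therefore reduces the claim to $\sigma=\frac14$.

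In (8), let $\mu_j^s$ be the law of $(x_j^s,x_j^s+\eta)$, and take $q:=c_0$. Since $c_0\le\sigma^2$ and $\kappa\le0.16$, we have $(1-q)c_0\ge q\kappa$. For $a\in\mathcal F_+$, set

$$r_j^s(a):=\mathbb E\,L_j^s\big(a(x_j^s+\eta)\big),\qquad \Delta_j(a):=\tfrac12\big(r_j^+(a)-r_j^-(a)\big)\in[-1,1],$$

$$\bar R(a):=\frac1M\sum_j\Big[(1-q)r_j^0(a)+\frac q2\big(r_j^+(a)+r_j^-(a)\big)\Big].$$

By Lemma 5, for all $a\in\mathcal F_+$ and all $\omega$,

$$\Big|R_{\mu_\omega}(a)-\bar R(a)-\frac{q\tau}M\sum_j\omega_j\Delta_j(a)\Big|\le\delta .\tag{9}$$

*Step 1: a good map exists.* Define the linear map $P:\mathbb R^n\to\mathbb R^M$ and the map $a_0\in\mathcal F_+$ by

$$(P\xi)_j:=\frac{\langle\xi,h_j\rangle}{\|h_j\|^2}-\frac{\langle\xi,f_j\rangle}{\|f_j\|^2},\qquad a_0(\xi):=\sqrt b\,|P\xi|_2^2 .$$

The vector $Px_j^s$ is $0$ for $s=+$, the $j$-th unit vector for $s=0$, and twice that vector for $s=-$. Moreover, $\mathbb E|P\eta|_2^2\le CM/n\le C/b^2$. So $|P\eta|_2^2\le1/b$ with probability at least $1-C/b$.

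On this event, $a_0(x_j^++\eta)\le b^{-1/2}$, while $a_0(x_j^0+\eta)$ and $a_0(x_j^-+\eta)$ lie in $[\frac14\sqrt b,9\sqrt b]$. Part 3) of Lemma 4 gives

$$\bar R(a_0)\le\tfrac q2(\sigma^2+\kappa)+o(1)\le q(\kappa-5\gamma)+o(1).$$

We now fix $b$, as a universal constant, so large that

$$R^*:=\inf_{\mathcal F_+}\bar R\le q(\kappa-4\gamma).\tag{10}$$

*Step 2: every good map breaks the symmetry.* Fix $a\in\mathcal F_+$ and $j$, and let $E^s:=\{\eta:a(x_j^s+\eta)\le t\}$. Since $a$ is convex, these sets are convex and $\frac12(E^++E^-)\subset E^0$. Log-concavity of the Gaussian measure [18] yields

$$\pi:=\mathbb P(E^0)\ge\sqrt{\mathbb P(E^+)\,\mathbb P(E^-)}\ge\min_\pm\mathbb P(E^\pm).$$

By parts 1) and 2) of Lemma 4, $r_j^0\ge c_0\pi$ and $\max_\pm r_j^\pm\ge(\kappa-\gamma)(1-\pi)$. Since $\frac12(r_j^++r_j^-)=\max_\pm r_j^\pm-|\Delta_j|$ and $(1-q)c_0\ge q\kappa$, we obtain

$$\bar R(a)\ge q\Big(\kappa-\gamma-\frac1M\sum_j|\Delta_j(a)|\Big).$$

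In view of (10), every $a\in\mathcal F_+$ with $\bar R(a)\le R^*+q\gamma$ satisfies

$$\frac1M\sum_j|\Delta_j(a)|\ge2\gamma .\tag{11}$$

*Step 3: the symmetry can be broken in all $2^M$ ways.* Let $O_j$ be the orthogonal reflection that sends $f_j$ to $-f_j$. It preserves the law of $\eta$, exchanges $x_j^+$ and $x_j^-$, and fixes all other images $x_k^s$. The map $a\circ O_j$ belongs to $\mathcal F_+$ whenever $a$ does.

Because $L_j^+=L_j^-$, passing from $a$ to $a\circ O_j$ changes the sign of $\Delta_j$ and leaves $\bar R$ and the other $\Delta_k$ unchanged. Given $\omega$, we apply such reflections to a minimizing sequence of $\bar R$, so that $\omega_j\Delta_j=-|\Delta_j|$ for all $j$. Then (9) and (11) give

$$\inf_{\mathcal F_+}R_{\mu_\omega}\le R^*-2\gamma q\tau+\delta .$$

*Step 4: the learning rule cannot find the signs.* Let $\omega$ be uniformly distributed. Since $\hat a\in\mathcal F_+$, we have $\bar R(\hat a)\ge R^*$. By (9) and Lemma 3 with $D=\Delta_j(\hat a)$,

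$$\mathbb E R_{\mu_\omega}(\hat a)\ge R^*-2q\tau^2\sqrt{N/M}-\delta .$$

Take $\tau=\frac\gamma2\min\{1,\sqrt{M/N}\}$. Then, for some $\omega$, the expected excess risk is at least $q\gamma\tau-2\delta$. As $M\ge0.23\,n/b^2$, this is at least

$$c_2\min\{1,\sqrt{n/N}\}-C\sqrt{\log n/n}$$

for a universal $c_2>0$. The second term is at most half of the first when $p\ge p_0$ and $N\le cn^2/\log n$, with $p_0$ large and $c$ small. ∎

**Remark 3.** The constants are far from optimal, so the lower bounds describe the growth in $n$ and give no numerical guarantee for the patch size $p=16$ of [1]. Under Gaussian noise, Theorem 4 does not cover rules that leave $\mathcal F_+$, and we do not know the exact rate for $N$ beyond $n^2/\log n$. Theorem 3 has neither restriction.

## REFERENCES

[1] K. Bredies, E. Chenchene, and A. Hosseini, "A hybrid proximal generalized conditional gradient method and application to total variation parameter learning," arXiv:2211.00997, 2022.

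[2] L. I. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, 1992.

[3] C. Fantasia, L. Calatroni, X. Descombes, and R. Rekik, "Patch-based learning of adaptive total variation parameter maps for blind image denoising," arXiv:2503.16010, 2025.

[4] J. Chirinos-Rodríguez, E. De Vito, C. Molinari, L. Rosasco, and S. Villa, "On learning the optimal regularization parameter in inverse problems," arXiv:2311.15845, 2023.

[5] T. Q. Le, A. T. Nguyen, and V. A. Nguyen, "Provably data-driven multiple hyper-parameter tuning with structured loss function," arXiv:2602.02406, 2026.

[6] U. Marteau-Ferey, F. Bach, and A. Rudi, "Non-parametric models for non-negative functions," in *NeurIPS*, 2020.

[7] H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh, "The learnability of unknown quantum measurements," *Quantum Inf. Comput.*, vol. 16, 2016.

[8] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," in *COLT*, 2005.

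[9] M. Slawski, P. Li, and M. Hein, "Regularization-free estimation in trace regression with symmetric positive semidefinite matrices," in *NIPS*, 2015.

[10] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, 1995.

[11] J. Abernethy, E. Hazan, and A. Rakhlin, "Interior-point methods for full-information and bandit online learning," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] W. S. Lee, P. L. Bartlett, and R. C. Williamson, "The importance of convexity in learning with squared loss," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[14] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[15] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

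[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[18] A. Prékopa, "Logarithmic concave measures with application to stochastic programming," *Acta Sci. Math. (Szeged)*, vol. 32, 1971.
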